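# A Short Convergence Proof for Distributed Iterative Aggregation in Box-Constrained Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given for the convergence theorem of Tsai, Huang, Antonio, and Tsai on distributed gradient projection with iterative aggregation and disaggregation. The cost is nonnegative and coercive and has a Lipschitz gradient, the delays are bounded, and each variable is updated without aggregation at bounded intervals. For every sufficiently small constant stepsize, the local costs converge, the local estimates agree in the limit, and every limit point is critical. The proof places all the estimates used in a window of time in one cube and applies the mean value theorem once per window. It needs no double sums over past steps and no continuity of the disaggregation weights.**

## I. Introduction

Minimization under nonnegativity constraints is often carried out by the gradient projection (GP) method [2]. When there are many variables, groups of them can be merged for one step and then separated again in their former proportions. Tsai, Huang, Antonio, and Tsai [1] combined this iterative aggregation–disaggregation (IAD) with GP. Their main theorem [1, Theorem 4] says that, for small stepsizes, the resulting IAD–GP algorithm converges on a network of processors with bounded delays.

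The proof in [1] is modeled on that of Tsitsiklis and Bertsekas [3]. For algorithms without aggregation, this line of analysis was developed in [4, Section 7.5] and [5], and more recently in [6] and [7]. The proofs in [1], [6], and [7] share four stages. They expand the cost at every step, bound the error of each outdated estimate by a sum of past steps, split the resulting products into squares, and rearrange a double sum over time. The proofs in [8] and [9] replace the last stage by a Lyapunov function that carries a linearly weighted history of the steps.

Here we replace the four stages by one estimate. Cut time into windows as long as the delay bound. Every point at which a gradient is evaluated during a window lies in one cube, whose size is controlled by the movement in that window and the previous one. It then no longer matters which processor saw which value. A single use of the mean value theorem shows that the cost, plus a multiple of the squared steps of the previous window, decreases from window to window. The same cube gives the agreement of the processors and the convergence of their costs.

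Sections II and III describe the problem, the computation model, and the algorithm. Section IV states the theorem and compares the argument with earlier work, and Section V concludes. The proof of the theorem is in the Appendix.

## II. Box-Constrained Problem and Computation Model

### A. The Problem

We consider

$$\min J(x)\quad\text{s.t. } x\ge 0, \tag{BP}$$

where $J:\mathcal R^N\to\mathcal R$ is nonnegative and differentiable, and for some $L>0$

$$\|\nabla J(u)-\nabla J(v)\|\le L\|u-v\|\qquad\text{for all } u,v.$$

Norms are Euclidean, subscripts $j$ denote single coordinates, and $\partial_jJ=\partial J/\partial x_j$. A point $x\ge0$ is *critical* if, for every $j$, we have $\partial_jJ(x)\ge0$, with equality when $x_j>0$. For any fixed $\alpha>0$, this is the same as

$$\min\{x_j,\ \alpha\,\partial_jJ(x)\}=0,\qquad j=1,\dots,N. \tag{1}$$

### B. The Partially Asynchronous Model

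The coordinates are divided among $l$ processors. At time $t=0,1,2,\dots$, processor $i$ holds an estimate $x^i(t)$ of the whole vector. The global state $y(t)$ collects the values held by the owners, so that $y_j(t)=x^i_j(t)$ when $i$ owns $j$. The start is feasible: $y(0)\ge0$. We make one assumption on communication.

*Bounded Delays (A1):* There is an integer $D\ge1$ such that, for all $i$, $j$, and $t\ge D$,

$$x^i_j(t)=y_j(\tau)\qquad\text{for some }\tau\text{ with } t-D\le\tau\le t.$$

In the model of [1], a message is at most $B$ time units old on arrival and is replaced within $B$ units. Thus (A1) holds with $D=2B$, if necessary after restarting the clock once the first messages have arrived.

## III. Aggregation/Disaggregation Methods

### A. The IAD–GP Update

An *aggregation policy* partitions the coordinates of each processor into groups. When processor $i$ updates at time $t$, it takes a policy and computes, for each of its groups $G$, the total and the proportions

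$$z=\sum_{j\in G}y_j(t),\qquad w_j=y_j(t)/z\quad (j\in G).$$

If $z=0$, any weights $w_j\ge0$ with sum one may be used. In particular, a group with one element always has weight one. The processor takes a GP step on the total and distributes the result:

$$\gamma=\sum_{j\in G}w_j\,\partial_jJ(x^i(t)),\qquad y_j(t+1)=w_j\,[z-\alpha\gamma]^+\quad(j\in G). \tag{2}$$

Here $\alpha>0$ is the stepsize and $[s]^+=\max\{s,0\}$. The coordinates of idle processors do not change, and so $y(t)\ge0$ for all $t$. Equation (2) is the restriction, descent, and prolongation of [1, Section III-B], written for one group. The weights form a column of the prolongation matrix.

### B. Completeness of the Policies

We say that $j$ is *updated alone* if it is updated with $G=\{j\}$. We make one assumption on the schedule.

*Regular Unaggregated Updates (A2):* There is a constant $C$ such that, for all large $t$, every coordinate is updated alone at some time in $[t,t+C]$.

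In [1] there are $m$ policies, and they are *complete*: each coordinate is a group by itself in at least one of them. Each processor uses them in round-robin order [1, Section III-B and Appendix], and its updates are less than $B$ time units apart. Thus (A2) holds with $C=mB$.

## IV. Convergence of the Distributed Algorithm

### A. Preliminaries

Let $\Delta(t)=y(t+1)-y(t)$. Let $g(t)$ be the gradient as the owners see it, that is, $g_j(t)=\partial_jJ(x^i(t))$ when $i$ owns $j$. The following lemma contains all that we need about aggregation.

*Lemma 1:* For every $t$, the following hold.

a) $\langle g(t),\Delta(t)\rangle\le-\|\Delta(t)\|^2/\alpha$.

b) If $j$ is updated alone at time $t$, then $\Delta_j(t)=-\min\{y_j(t),\alpha g_j(t)\}$.

*Proof:* For a group $G$ updated at time $t$, put $\delta=\min\{z,\alpha\gamma\}$. Since $y_j(t)=w_jz$, equation (2) reads $\Delta_j(t)=-w_j\delta$. For $G=\{j\}$ this is b). Either $\delta=\alpha\gamma$ or $0\le\delta\le\alpha\gamma$, and $\sum_{j\in G}w_j^2\le1$. Hence

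$$\sum_{j\in G}\Delta_j(t)^2\le\delta^2\le\alpha\gamma\delta=-\alpha\sum_{j\in G}g_j(t)\Delta_j(t).$$

Adding over the updated groups gives a). Q.E.D.

### B. The Convergence Result

The next theorem contains [1, Theorem 4], since the model of [1] satisfies (A1) and (A2). It is proved in the Appendix.

*Theorem 2:* Let $J\ge0$ have an $L$-Lipschitz gradient, and let $J(x)\to\infty$ as $\|x\|\to\infty$. There is an $\bar\alpha>0$, depending only on $L$, $N$, and $D$, with the following property. For every $\alpha\in(0,\bar\alpha]$ and every run of (2) that starts from $y(0)\ge0$ and satisfies (A1) and (A2):

a) the sequences $\{J(x^i(t))\}$, $i=1,\dots,l$, converge to a common limit;

b) $\|x^i(t)-y(t)\|\to0$ for every $i$;

c) every limit point of $\{y(t)\}$ is a critical point of (BP).

The theorem in [1] asserts only that $\bar\alpha$ exists, and our proof takes the value that is easiest to verify. A remark after the proof shows that the same argument covers every $\alpha<1/(2\sqrt l\,LD)$. This is the order obtained without aggregation in [6, Theorem 5]. The estimates in [1] give the order $1/(NLD)$.

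We now compare the argument with earlier ones. Lemma 1a) is the usual projection inequality, whose aggregated form is contained in [1, Lemma 2 and Theorem 3b)]. The closest relative of our main estimate (3) is the two-window inequality of Zhou *et al.* [6, Lemma 7], which belongs to a rate analysis extending that of Tseng [5]. There it is obtained by adding up the stepwise estimates of the basic convergence proof. Here it is proved directly, and those estimates are never needed.

Three other ingredients are borrowed. A product set that contains every mixture of outdated coordinates is the box condition of totally asynchronous iterations [4, Section 6.2]. Expanding the cost once per cycle is familiar from incremental gradient methods [10]. Adding the latest squared movement to the cost is standard for inertial methods [11].

Part c) is also simpler than in [1]. There one characterizes critical points as common fixed points of all the policies, and then passes to the limit in each policy using continuity of its prolongation matrix. That continuity is unavailable when the total of a group tends to zero: $x_1/(x_1+x_2)$ has no limit at the origin. We pass to the limit only in Lemma 1b), which contains no weights. The fixed-point characterization is then unnecessary, and limit points with vanishing groups need no separate treatment.

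## V. Conclusions

The convergence theorem for the distributed IAD–GP algorithm on (BP) follows from a scalar inequality for each group and one mean value estimate for each window. The delays enter only through a cube containing the outdated estimates. The policies may be chosen arbitrarily, provided that every coordinate is updated alone at bounded intervals. The routing variant [1, Theorem 4a] uses a different update and has not been considered here.

## Appendix

*Proof of Theorem 2:* Let $K=2LN^{3/2}D^2$ and $\bar\alpha=1/(3K)$. Define the windows $W_k=\{kD,\dots,kD+D-1\}$, and put

$$c_k=y(kD),\qquad a_k=\sum_{t\in W_k}\|\Delta(t)\|^2.$$

For $k\ge1$, let $r_k=\sqrt{a_{k-1}+a_k}$, and let $Q_k$ be the closed cube with center $c_k$ and half-side $Dr_k$. Its diameter is $2\sqrt N Dr_k$.

During $W_{k-1}$ and $W_k$, no coordinate moves by more than $r_k$ in one step. Hence $Q_k$ contains $y(\tau)$ whenever $|\tau-kD|\le D$. Membership in a cube is checked one coordinate at a time, so by (A1) it also contains $x^i(t)$ for all $i$ and all $t\in W_k$.

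By the mean value theorem, there is a point $\xi\in Q_k$ such that

$$J(c_{k+1})-J(c_k)=\sum_{t\in W_k}\sum_{j=1}^N\partial_jJ(\xi)\,\Delta_j(t).$$

Both $\partial_jJ(\xi)$ and $g_j(t)$ are values of $\partial_jJ$ on $Q_k$. Replacing the first by the second therefore changes each of the $ND$ terms by at most $(2L\sqrt NDr_k)\,r_k$, and the whole sum by at most $Kr_k^2$. Lemma 1a) now gives

$$J(c_{k+1})-J(c_k)\le-\frac{a_k}{\alpha}+K(a_{k-1}+a_k). \tag{3}$$

Since $1/\alpha\ge3K$, the nonnegative numbers $V_k=J(c_k)+Ka_{k-1}$ satisfy

$$V_{k+1}\le V_k-Ka_k.$$

Thus $V_k$ converges and $a_k\to0$. Consequently $J(c_k)$ converges, $\Delta(t)\to0$, and $\operatorname{diam}Q_k\to0$.

a) The centers $c_k$ are bounded because $J$ is coercive. All the cubes therefore lie in one compact set, on which $J$ is uniformly continuous. For $t\in W_k$, both $x^i(t)$ and $c_k$ are in $Q_k$, so $J(x^i(t))\to\lim_kJ(c_k)$.

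b) For $t\in W_k$, both $x^i(t)$ and $y(t)$ are in $Q_k$, whose diameter tends to zero.

c) Let $y(t_n)\to y^*$ with $t_n\to\infty$, and fix a coordinate $j$ with owner $i$. By (A2), for large $n$ it is updated alone at some time $u_n\in[t_n,t_n+C]$. Since $\Delta(t)\to0$, we have $y(u_n)\to y^*$, and then $x^i(u_n)\to y^*$ by b). Lemma 1b) yields

$$\min\{y_j^*,\ \alpha\,\partial_jJ(y^*)\}=-\lim_{n\to\infty}\Delta_j(u_n)=0,$$

which is (1). Q.E.D.

*Remark on the Stepsize:* The proof above is complete. To obtain the range $\alpha<1/(2\sqrt l\,LD)$, take $Q_k$ instead to be the smallest box containing the points $y(\tau)$ with $|\tau-kD|\le D$. It still contains $\xi$ and the estimates $x^i(t)$ for $t\in W_k$. Its $j$th side is at most $\sum_t|\Delta_j(t)|$, summed over $W_{k-1}\cup W_k$. By the triangle and Cauchy–Schwarz inequalities,

$$\operatorname{diam}Q_k\le\sum_{t\in W_{k-1}\cup W_k}\|\Delta(t)\|\le\sqrt D\,\big(\sqrt{a_{k-1}}+\sqrt{a_k}\big).$$

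Let $\Delta^i(t)$ be the part of $\Delta(t)$ owned by processor $i$, and let $\kappa=\sqrt l\,LD/2$. The replacement made before (3) then changes the sum by at most

$$L\operatorname{diam}Q_k\sum_{t\in W_k}\sum_{i=1}^l\|\Delta^i(t)\|\le L\operatorname{diam}Q_k\,\sqrt{lDa_k}\le\kappa\,(a_{k-1}+3a_k).$$

Hence $J(c_k)+\kappa a_{k-1}$ decreases by at least $(1/\alpha-4\kappa)a_k$ in each window. For $\alpha<1/(4\kappa)$, the rest of the proof is unchanged.
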